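# The Prophet Reflected: A Short Proof of the Single-Sample k-Select Prophet Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online algorithm may select $k$ values after seeing one sample from each of their distributions. McIntyre, Steinberg, Westbrook, and Zhang [6] showed that using the $k$-th largest sample as a threshold is $\frac12$-competitive, as Pashkovich and Sayutina [5] had conjectured.

We prove this theorem with two short counting arguments. The first exchanges one value with its sample, and the second reflects a walk. The proof treats all $k\ge1$ at once, allows any arrival order, and uses no binomial estimates or outside results.

**Keywords:** prophet inequalities, single sample, k-select, static threshold, reflection principle

## 1 Introduction

Imagine that you have $k$ jobs to fill and must answer each applicant at the end of their interview. Your only guide is one past score for each applicant. You could set the bar at the $k$-th best past score and hire everyone who clears it until the jobs run out. How much do you lose compared with someone who sees every interview in advance?

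Formally, let $X_1,\dots,X_n$ be independent nonnegative random variables, revealed one at a time. Beforehand we see samples $(Y_1,\dots,Y_n)$, an independent copy of $(X_1,\dots,X_n)$. Write $X^i$ and $Y^i$ for the $i$-th largest $X$-value and $Y$-value. We may accept up to $k$ of the $X$-values, and their sum ALG is compared with

$$\mathrm{PROPHET}=X^1+\dots+X^k.$$

We assume $n\ge k$. Otherwise the threshold is $-\infty$ by convention, and both players take everything.

Rubinstein, Wang, and Weinberg [3] proved that the rule above is $\frac12$-competitive for $k=1$. Pashkovich and Sayutina [5] did so for $k=2$. The general case is Theorem 5 of McIntyre et al. [6]. It also appears in a later paper of Nuti and Westbrook [7], together with the asymptotically best static threshold for large $k$.

Other algorithms attain the ratio $\frac12$ under more general constraints. Abdi et al. [8] handle matroids by updating the stored samples as values arrive. Chawla and Dang [9] use the FKG inequality to analyze a random-quantile rule of Nuti, Reiffenhäuser, and Sayutina for fractional knapsack. Our subject is the fixed threshold $Y^k$.

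### 1.1 Our results

We give a new analysis of the following algorithm.

**Algorithm 1: Single-Sample Threshold Rule [5]**

```
Data: samples Y_1, ..., Y_n
T ← Y^k
for each arriving value X_j do
    if X_j > T and fewer than k values have been hired then
        Hire X_j.
    end
end
```

**Theorem 1** ([6, 7]). *For every $k\ge1$ and all continuous distributions, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{ALG}]\ge\tfrac12\,\mathbb E[\mathrm{PROPHET}],$$

*even if the arrival order depends on all the values and samples. For each $k$, the constant $\frac12$ is the best possible for this algorithm.*

Continuity serves only to exclude ties. The proof applies unchanged to arbitrary distributions if ties are broken by independent uniform tags attached to the $2n$ draws.

### 1.2 Our techniques

We start from two standard reductions. Following [3], we fix the unordered pairs $\{X_j,Y_j\}$. Following [5, 6], we suppose that the algorithm receives the lowest values above its threshold.

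From there, the proof in [6] applies a lemma of Nuti and Vondrák to compare with independent coin flips. It then treats $k=2,3,4$ separately. For larger $k$ it uses a concavity argument, a numerical table for $5\le k\le15$, and a Chernoff–Hoeffding bound for $k\ge16$.

We replace all of this with an identity and an injection. The identity says that the prophet's expected advantage has exactly two parts: the values above the threshold that get crowded out, and a term involving the threshold itself. The injection shows that the algorithm's reward pays for both parts together. This comparison is with the proof in [6]. We had access only to the abstract of [7], so we cannot compare with its proof.

Several ingredients have precedents.

- Exchanging a value with its sample is a common device in single-sample analyses, for example in [4].
- Lemma 6 of [6] applies a symmetry argument to the $i+2k-1$ largest draws, and we work with the same set.
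- Charging the threshold to the lowest $X$-value above it extends the last step of the $k=1$ proof in [3].
- The reflection principle is classical [1, Chapter III]. Azar, Kleinberg, and Weinberg [2] used a walk along the sorted draws to analyze a different $k$-select algorithm.

## 2 The Single-Sample Inequality for k Selections

### 2.1 Setup

Condition on the unordered pairs $\{X_j,Y_j\}$. It suffices to prove the inequality under this conditioning. We now have $2n$ fixed, distinct, nonnegative *entries*, each with a *partner* in its pair. An *outcome* labels one entry of each pair $X$ and the other $Y$, and all $2^n$ outcomes are equally likely. To *swap* a pair is to exchange its labels.

Let $T=Y^k$, and let $N$ be the number of $X$-values above $T$. Thus $T$ is the $(N+k)$-th largest entry. Split $X^1,\dots,X^N$ into the lowest $\min(N,k)$ and the rest:

$$\mathrm{LOW}=\sum_{i=1}^n X^i\,\mathbb 1(i\le N<i+k),\qquad \mathrm{HIGH}=\sum_{i=1}^n X^i\,\mathbb 1(N\ge i+k).$$

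In any arrival order the algorithm hires $\min(N,k)$ of these values, so $\mathrm{ALG}\ge\mathrm{LOW}$.

Let $B$ be the event that $T$ is smaller than its partner. We will prove two lemmas.

**Lemma 1.** $\ \mathbb E[\mathrm{PROPHET}]=\mathbb E[\mathrm{LOW}]+\mathbb E[\mathrm{HIGH}]+\mathbb E[T\,\mathbb 1(B)]$.

**Lemma 2.** $\ \mathbb E[\mathrm{HIGH}]+\mathbb E[T\,\mathbb 1(B)]\le\mathbb E[\mathrm{LOW}]$.

Together they give the inequality in Theorem 1:

$$\mathbb E[\mathrm{PROPHET}]\le2\,\mathbb E[\mathrm{LOW}]\le2\,\mathbb E[\mathrm{ALG}].$$

### 2.2 The expected value of the prophet

*Proof of Lemma 1.* Fix an entry $a$, and let $s$ count the $Y$-values above $a$ in the other pairs. Then $s$ is independent of the label of $a$.

- If $a$ is labeled $Y$, then $a\ge T$ exactly when $s\le k-1$, with $a=T$ exactly when $s=k-1$.
- If $a$ is labeled $X$, then its partner is labeled $Y$. So $a>T$ exactly when $s\le k-1$, except that $s=k-1$ is excluded if $a$ is smaller than its partner.

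The two labels are equally likely, so

$$\Pr(a\text{ is labeled }Y,\ a\ge T)=\Pr(a\text{ is labeled }X,\ a>T)+\Pr(a=T,\ B).$$

Multiply by $a$ and sum over all entries. The right side becomes $\mathbb E[\mathrm{LOW}+\mathrm{HIGH}]+\mathbb E[T\,\mathbb 1(B)]$. The left side becomes $\mathbb E[Y^1+\dots+Y^k]$, which equals $\mathbb E[\mathrm{PROPHET}]$ by swapping every pair. $\square$

### 2.3 The reflection

*Proof of Lemma 2.* For each $i\in\{1,\dots,n\}$, we construct an injection between sets of outcomes,

$$\{N\ge i+k\}\ \longrightarrow\ \{i\le N<i+k\}\setminus\big(\{N=i\}\cap B\big),\tag{1}$$

that preserves $X^i$. Since outcomes are equally likely and entries are nonnegative, this gives

$$\mathbb E[X^i\,\mathbb 1(N\ge i+k)]+\mathbb E[X^i\,\mathbb 1(N=i,\ B)]\le\mathbb E[X^i\,\mathbb 1(i\le N<i+k)].$$

Summing over $i$ then proves the lemma, because on $B$ we have $N\ge1$ and $X^N>T$.

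**The map.** Take an outcome with $N\ge i+k$, and let $W$ be the set of the $i+2k-1$ largest entries. All of $W$ lies above $T$, so $W$ contains at most $k-1$ $Y$-values and at least $i+k$ $X$-values.

Call an entry of $W$ *single* if its partner lies outside $W$, and hence below all of $W$. Neither $W$ nor its set of single entries depends on the labels. Read the single entries in decreasing order. Starting from $0$, step up by one at each $X$ and down by one at each $Y$. Pairs contained in $W$ have one label of each kind, so this walk ends at

$$\#\{X\text{-values in }W\}-\#\{Y\text{-values in }W\}\ \ge\ i+1.$$

Let $b$ be the entry at which the walk first reaches $i$. **Swap the pair of every single entry below $b$.**

No label at or above $b$ changes. The new walk therefore also first reaches $i$ at $b$, and repeating the operation recovers the original outcome. So the map is injective.

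**The image.** Write $T'$ and $N'$ for the new values of $T$ and $N$.

1. *$X^i$ is unchanged and $N'\ge i$.* The entries at or above $b$ keep their labels. They include fewer than $k$ $Y$-values, so they all lie above $T'$. They also include at least $i$ single $X$-values, because the walk reaches $i$ at $b$.

2. *$N'<i+k$.* The reflected walk ends at height at most $i-1$. As $|W|=i+2k-1$, there are now at least $k$ $Y$-values in $W$. Hence $T'\in W$, which means $N'+k\le i+2k-1$.

3. *If $N'=i$, then $B$ fails in the new outcome.* In this case the single $X$-values from step 1 are the only $X$-values above $T'$. Their partners lie outside $W$, whereas $T'\in W$. So the partner of $T'$ is not above $T'$.

This establishes (1). $\square$

### 2.4 Tightness

We use a continuous variant of the long-shot example in [6]. Fix $k$, let $0<\epsilon<\frac12$, and put $M=\epsilon^{-2}$. Let $X_1,\dots,X_k$ be uniform on $[1,2]$. The last arrival $X_{k+1}$ is uniform on $[M,M+1]$ with probability $\epsilon$, and uniform on $[0,1]$ otherwise. Then $\mathbb E[\mathrm{PROPHET}]\ge\epsilon M$.

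Consider the event that $Y_{k+1}<1$ and $\min_{j\le k}Y_j<\min_{j\le k}X_j$. It has probability $(1-\epsilon)/2$ and is independent of $X_{k+1}$. On this event the algorithm hires the first $k$ arrivals and has no room for the last. Therefore

$$\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{PROPHET}]}\le\frac{2k+\epsilon(M+1)\frac{1+\epsilon}{2}}{\epsilon M}=2k\epsilon+\frac{(1+\epsilon^2)(1+\epsilon)}{2}.$$

The right side tends to $\frac12$ as $\epsilon\to0$, which completes the proof of Theorem 1. $\square$

## 3 Open Questions

For large $k$, Nuti and Westbrook [7] show that the sample of rank about $k-\sqrt{2k\log k}$ is an asymptotically optimal static threshold. Can an injection like (1) give the exact competitive ratio of the threshold $Y^r$ for every $r<k$? It would also be interesting to know whether a reflection can replace the FKG inequality in the fractional knapsack analysis of [9].

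## References

[1] William Feller. *An Introduction to Probability Theory and Its Applications*. Vol. 1, 3rd ed. Wiley, 1968.

[2] Pablo D. Azar, Robert Kleinberg, and S. Matthew Weinberg. "Prophet Inequalities with Limited Information". In: *SODA* (2014), pp. 1358–1377.

[3] Aviad Rubinstein, Jack Z. Wang, and S. Matthew Weinberg. "Optimal Single-Choice Prophet Inequalities from Samples". In: *ITCS* (2020), 60:1–60:10.

[4] Constantine Caramanis et al. "Single-Sample Prophet Inequalities via Greedy-Ordered Selection". In: *SODA* (2022), pp. 1298–1325.

[5] Kanstantsin Pashkovich and Alice Sayutina. "Single Sample Prophet Inequality for Uniform Matroids of Rank 2". arXiv:2306.17716 (2023).

[6] Quinn McIntyre, Ezra Steinberg, Peter Westbrook, and Ethan Zhang. "Estimated Prophet: The Prophet Inequality in Fair, Sample, and Multi-Selection Settings". SURIM report, Stanford University (August 2023).

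[7] Pranav Nuti and Peter Westbrook. "Static Pricing for Single Sample Multi-unit Prophet Inequalities". arXiv:2409.07719 (2024, revised March 2026).

[8] Hamed Abdi, Kiarash Banihashem, MohammadTaghi Hajiaghayi, and Danny Mittal. "On the Strong Matroid Secretary Conjecture and Beyond". arXiv:2609.19118 (2026).

[9] Shuchi Chawla and Trung Dang. "Single-Sample Prophet Inequalities: A Combinatorial to Single-Item Reduction". arXiv:2610.03660 (2026).
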